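# The minimum number of frames for conversion gain estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pixel-level characterization of an image sensor is limited by the number of frames it takes to measure the conversion gain. We determine this number in the Poisson–Gaussian model, minimizing over all estimators and all adaptive choices of illumination. For relative precision $\epsilon$, read noise $\sigma$ and usable exposure $H$ (the last two in electrons), the answer is governed by $\Lambda=e^{-2\pi^2\sigma^2}\min\{H,1/\epsilon\}$. If $\Lambda\to0$, photon transfer is optimal, leading constant included. If $\Lambda$ is bounded, it is optimal up to a constant factor. If $\Lambda\to\infty$, it loses an unbounded factor, and we find the exact leading term and an estimator attaining it. In particular, for any fixed read noise and $H\ge1/\epsilon$, the number of frames falls from order $\epsilon^{-2}$ to $\log(1/\epsilon)/C$, where $C$ is the capacity of the Gaussian channel modulo one electron.

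## 1 Introduction

Photon transfer (PT) calibrates an image sensor from the statistics of its own output. Its central quantity is the conversion gain $g$, which turns digital numbers (DN) into electrons. Errors in $g$ pass into every metric reported in physical units. The standard estimator is

$$G=\frac{\bar X-\bar Y}{\hat X-\hat Y},$$

where bars and hats denote the sample means and variances of illuminated frames $X$ and dark frames $Y$.

Suppose the read noise is $\sigma$ electrons, and nonlinearity or saturation limits the exposure to about $H$ electrons. Put $\zeta=\sigma^2/(H+\sigma^2)$. To reach relative precision $\epsilon$, at the confidence level whose two-sided normal quantile is $z$, the estimator $G$ needs about

$$\mathrm N_{\rm PT}=\frac{2z^2}{\epsilon^2}\left(\frac{1+\zeta}{1-\zeta}\right)^2\tag{1}$$

frames. This is tens of thousands of frames for a one percent measurement, and far more at low illumination. Hendrickson [1] studied how to keep such sample sizes small for a particular family of estimators. Behind that work lies the question of how many frames are needed by *any* method.

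The normal model of [1] cannot settle this, because it forgets that electrons come in whole numbers. The true output density is a smooth envelope times a ripple with a period of one electron and an amplitude of order $\rho=e^{-2\pi^2\sigma^2}$. PT reads only the envelope.

Our main result, Theorem 1, answers the question with the ripple included. When $\rho\min\{H,1/\epsilon\}$ is small, no choice of illumination levels and no estimator improves on (1). When it is large, the optimal number of frames is the value of an explicit three-variable minimization. For fixed $\sigma$ and $H\ge1/\epsilon$ that value is

$$\mathrm N^{\rm opt}\sim\frac{\log(1/\epsilon)}{C},$$

with $C$ defined in (2) below. Thus each further digit of precision adds a fixed number of frames to the leading term, whereas it multiplies (1) by one hundred.

Sections 1.1 and 1.2 fix notation and review earlier work. Chapter 2 separates the envelope from the ripple and develops bounds for adaptive experiments. Chapter 3 states the theorem (Section 3.1), treats the regime where PT is optimal (Section 3.2), constructs the new estimator (Section 3.3) and proves its optimality (Section 3.4). One Fourier computation is deferred to the Appendix.

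### 1.1 Mathematical preliminaries

Let $Z$ be standard normal with distribution function $\Phi$. Fix $\delta\in(0,1)$ and $\sigma_0>0$, and set $z=\Phi^{-1}(1-\delta/2)$. Limits are taken along any sequence $\epsilon\to0$, along which $\sigma\ge\sigma_0$ and $H\ge1$ may vary freely. Implied constants depend only on quantities declared fixed. We write $O_*(b)$ for a random variable whose $L^q$ norm is $O(b)$ for each fixed $q<\infty$, and likewise $o_*(b)$. By Hölder's inequality these symbols multiply in the usual way.

The density of $\sigma Z$ modulo one is

$$f(x)=f_\sigma(x)=\sum_{k\in\mathbb Z}\rho^{k^2}e^{2\pi ikx},\qquad \rho=e^{-2\pi^2\sigma^2}.$$

Put $\ell=\log f$. Then $f\asymp1$, while $f-1$, $\ell$ and each of their derivatives are $O(\rho)$. Define

$$C=\int_0^1f\ell,\qquad J=\int_0^1f(\ell')^2=-\int_0^1f\ell''.\tag{2}$$

As $\sigma\to\infty$ we have $C\sim\rho^2$ and $J\sim8\pi^2\rho^2$, so $C\asymp J\asymp\rho^2$ throughout. Also $J\le\sigma^{-2}$, because $\ell'(\sigma Z)$ is a conditional expectation of $-Z/\sigma$.

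Let $\psi$ be $\ell$ or one of its derivatives, and let $s^2=\sigma^2+o(1)$. The heat equation $\partial_{s^2}f_s=f_s''/2$ gives

$$\mathsf E\psi(sZ+x)=\mathsf E\psi(\sigma Z+x')+O\big(\rho^2(|s^2-\sigma^2|+|x-x'|)\big).\tag{3}$$

When $\psi$ is a derivative it integrates to zero over a period, so these expectations are $O(\rho^2)$.

We use the Hellinger distance $d(p,q)=\|\sqrt p-\sqrt q\|_2$. If $p_u$ is a smooth family of positive densities with score $S_u=\partial_u\log p_u$, Minkowski's inequality gives, for $j=2,4$,

$$\|p_{u'}^{1/j}-p_u^{1/j}\|_j\le \tfrac1j|u'-u|\sup\|S\|_j.\tag{4}$$

Suppose two models are within distance $b$ for every setting of an experiment. Conditioning on one observation at a time shows that $n$ adaptively chosen observations have Hellinger affinity at least $(1-b^2/2)^n$. Their total variation distance therefore satisfies

$$\mathrm{TV}\le b\sqrt n.\tag{5}$$

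Finally, we use the martingale central limit theorem [12, Cor. 3.1 and Thm. 2.23]. Suppose a martingale difference array satisfies the conditional Lindeberg condition, and the sum of its conditional variances tends in probability to a constant $b^2$. Then its sum tends in law to $\mathcal N(0,b^2)$. Moreover its sum of squares tends to $b^2$, and its largest term to zero, in probability.

### 1.2 Previous work

The uncertainty of PT estimates was analyzed by Beecken and Fossum [2] and Janesick [3]. Under the normal model, Hendrickson [1] constructed a finite-variance replacement for $G$ and showed that its optimal sample sizes grow like $(1-\zeta)^{-2}$. Formula (1), with the split between dark and illuminated frames used below, is due to Hendrickson, Haefner and Preece [4]. These results optimize the sample sizes of a given estimator.

Starkey and Fossum [5] measured $g$ from the spacing of histogram peaks in sensors with deep sub-electron read noise. Fourier and likelihood methods followed, and are compared by simulation in [6]. The closest work is that of Hendrickson, Haefner, Chan, Shade and Fossum [7]. They refine a PT estimate by maximum likelihood over several exposures and compute Cramér–Rao bounds numerically. They observe that spreading the exposures helps, and that the advantage over PT fades as read noise grows. We know of no earlier lower bound over all procedures, and no earlier proof of the threshold or of the logarithmic law.

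Estimating a unit from noisy integer multiples of it is an old problem; see Kendall [8], the periodogram analysis in [9], and the lattice approach to pulsar timing in [10]. The constant $C$ is the capacity of the mod-$\mathbb Z$ Gaussian channel [11]. We borrow random coding and the strong converse from information theory, Le Cam's expansion of likelihood ratios, and saddlepoint tilting. The additional difficulty here is that the envelope and the ripple both carry information about $g$, and the two must be compared uniformly over all exposures.

## 2 Information in Poisson–Gaussian Observations

### 2.1 Envelope and ripple

Let $p=p_{h,\sigma}$ be the density of $X=K+\sigma Z$, where $K\sim\operatorname{Poisson}(h)$ is independent of $Z$ and $h\ge0$. Put $v=h+\sigma^2$ and $\xi=(X-h)/\sqrt v$. Then $\xi=O_*(1)$ and $\mathsf E(\xi^2-1)^2=2+h/v^2$. Modulo one, $X$ has density exactly $f$.

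**Lemma 1.** *Uniformly in $h\ge0$ and $|t|\le1$,*

$$\frac{p''(X+t)}{p(X)}=\frac{\xi^2-1}{v}+\frac{f''(X+t)}{f(X)}+O_*(v^{-3/2}+\rho v^{-1/4}),\qquad \frac{p'(X)}{p(X)}=\ell'(X)+O_*(v^{-1/4}).$$

*Proof.* See the Appendix. ∎

Now consider an output $\mu+K/g+sZ$ with mean signal $m$ in DN, so that $h=mg$ and $\sigma=gs$. Below, $\xi$ and $\ell'$ are evaluated at $X=K+\sigma Z$.

**Corollary 1.** *With $m$ held fixed, the scores for the parameters $\log g$, $s^2$ and $\mu$ are*

$$\begin{aligned}
S_g&=-\frac h{2v}(\xi^2-1)+h\ell'+O_*(hv^{-3/2}+\rho hv^{-1/4}),\\
S_{s^2}&=g^2\Big[\frac{\xi^2-1}{2v}+O_*(v^{-3/2}+\rho)\Big],\\
S_\mu&=-g\big[\ell'+O_*(v^{-1/4})\big],\qquad \|S_\mu\|_2\le g/\sigma.
\end{aligned}$$

*If $\sigma$ is held fixed in place of $s$, the score for $\log g$ is $S_g^\circ=h\ell'+O_*(1+\rho h^{3/4})$.*

*Proof.* Differentiating in $\log g$ multiplies the characteristic function at frequency $gy$ by

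$$h(e^{iy}-1-iye^{iy})=hy^2\int_0^1te^{iyt}\,dt.$$

Hence $S_g=-h\int_0^1t\,p''(X-t)\,dt/p(X)$. Apply Lemma 1 and note that $-\int_0^1tf''(x-t)\,dt=f'(x)$ by periodicity. Next, $S_{s^2}=g^2p''/(2p)$ and $S_\mu=-gp'/p=g\,\mathsf E(Z\mid X)/\sigma$. Lastly, $S_g^\circ=S_g-2s^2S_{s^2}$ and $\sigma^2\rho=O(1)$. ∎

The ripple can be removed by adding a little noise, and restored by multiplication.

**Lemma 2.** *Let $\bar\sigma^2=\sigma^2+\tau$ and $\bar\rho=\rho e^{-2\pi^2\tau}$, where $\tau\ge0$. Then*

$$d(p_{h,\sigma},\,p_{h,\bar\sigma}f_\sigma)=O(\tau/v+\rho v^{-1/4}+\bar\rho),\qquad d(p_{h,\sigma},p_{h,\bar\sigma})=O(\tau/v+\rho).$$

*Proof.* Put $q_s=p_{h,s}/f_s$. Its numerator and denominator both solve the heat equation, so

$$\partial_{s^2}\sqrt{q_s}=\tfrac14\sqrt{q_s}\,\big(p_{h,s}''/p_{h,s}-f_s''/f_s\big).$$

For $s\ge\sigma$, Lemma 1 bounds the $L^2(dx)$ norm of this by $O(v^{-1}+e^{-2\pi^2s^2}v^{-1/4})$. Integrate over $s^2\in[\sigma^2,\bar\sigma^2]$, multiply by $\sqrt{f_\sigma}$, and use $f_{\bar\sigma}=1+O(\bar\rho)$. This proves the first bound. The second follows from $f_\sigma=1+O(\rho)$. ∎

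### 2.2 Adaptive experiments

In an adaptive experiment the setting $r_i$ of the $i$th observation may depend on earlier observations and on independent randomization. The first lemma turns estimation into testing.

**Lemma 3.** *Let $u_j=u_0+2j\epsilon$ for $0\le j\le R$. For any laws $P_0,\dots,P_R$ and any estimator $\hat u$,*

$$\min_jP_j(|\hat u-u_j|<\epsilon)\le\max_{j<R}\mathrm{TV}(P_j,P_{j+1})+\frac1{R+1}.$$

*Proof.* The $j$th probability is at most $P_j(\hat u\le u_j+\epsilon)-P_j(\hat u\le u_j-\epsilon)$. Since $u_j+\epsilon=u_{j+1}-\epsilon$, the sum over $j$ is at most $1+\sum_{j<R}\mathrm{TV}(P_j,P_{j+1})$. ∎

**Lemma 4.** *For each fixed $\kappa\in(0,1)$ there is a fixed $R$ with the following property. Consider adaptive experiments with $n\to\infty$ observations, whose densities are positive and smooth in $u\in[u_0,u_0+2R\epsilon]$. Suppose that for all $u$ and all settings $r$ the score satisfies $\|S\|_2^2\le I_r$ and $\epsilon\|S\|_4=O(n^{-1/2})$. Suppose also that on every run*

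$$\sum_{i=1}^nI_{r_i}\le(\kappa+o(1))z^2/\epsilon^2.\tag{6}$$

*Then every estimator has $\limsup\min_{j\le R}P_{u_j}(|\hat u-u_j|<\epsilon)<1-\delta$.*

*Proof.* Fix $b\in(\sqrt\kappa z,z)$, and choose $R$ with $2\Phi(b)-1+1/(R+1)<1-\delta$. By Lemma 3 it suffices to show that $\mathrm{TV}(P_{u_j},P_{u_{j+1}})\le2\Phi(b)-1+o(1)$.

Work under $P_{u_j}$, and let $\mathsf E_i$ denote expectation given the past and the $i$th setting. Write the likelihood ratio of the $i$th observation as $(1+W_i)^2=(1+W_i')^4$, taking positive roots. By (4),

$$\mathsf E_iW_i^2\le\epsilon^2I_{r_i},\qquad \mathsf E_i(W_i')^4=O(n^{-2}).$$

In particular $\sum\mathsf E_iW_i^2\le b^2$ eventually. Append $n$ unit-variance normal observations whose mean is zero under the first law and $O(n^{-1/2})$ under the second. Choose that mean from the past so that $\sum\mathsf E_iW_i^2=b^2$ exactly. This can only increase total variation.

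Since $W_i=2W_i'+(W_i')^2$, the fourth-moment bound gives the Lindeberg condition. Also $\mathsf E_iW_i=-\frac12\mathsf E_iW_i^2=O(1/n)$. The martingale central limit theorem gives $\sum W_i\Rightarrow\mathcal N(-b^2/2,b^2)$, $\sum W_i^2\to b^2$ and $\max|W_i|\to0$. The log-likelihood ratio $\lambda=2\sum\log(1+W_i)$ therefore tends in law to $\mathcal N(-2b^2,4b^2)$. Hence the total variation $\mathsf E(1-e^\lambda)_+$ tends to $2\Phi(b)-1$. ∎

## 3 Conversion Gain Estimation

### 3.1 Noise model and optimal sample sizes

A *pixel* is a vector $(g,\mu,\sigma',H')$ of unknown gain, offset, read noise and full-scale exposure. A frame taken at relative illumination level $r\in[0,1]$ returns

$$X=\mu+\frac{K+\sigma'Z}{g},\qquad K\sim\operatorname{Poisson}(rH'),$$

with fresh independent $K$ and $Z$. This is the continuous photon counting model of [6, 7]. A *procedure* chooses $n$ levels adaptively and reports an estimate $\hat g$. It *succeeds* if $|\log(\hat g/g)|<\epsilon$.

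**Definition 1.** $\mathrm N^{\rm opt}=\mathrm N^{\rm opt}(\epsilon,\sigma,H)$ is the least $n$ for which some procedure succeeds with probability at least $1-\delta$ on every pixel with

$$g>0,\qquad\mu\in\mathbb R,\qquad0<\sigma'\le\sigma,\qquad H\le H'\le2H.$$

So the experimenter knows an upper bound on the read noise, and knows the full-scale exposure to within a factor of two. From now on $\rho,f,C,J$ refer to the bound $\sigma$. We set

$$\Lambda=\rho\min\{H,1/\epsilon\},\qquad L=\log(\rho/\epsilon),\qquad A=L/C,\qquad D=z^2/(H\epsilon)^2.$$

**Definition 2.** The *ripple sample size* $\mathrm N_{\rm R}$ is the minimum of $n_1+n_2+n_3$ over nonnegative reals satisfying

$$n_1+n_3\ge A,\qquad\frac1{Jn_1}+\frac1{n_2/\sigma^2+Jn_3}\le\frac1D.$$

Here $n_1$, $n_2$ and $n_3$ count strongly illuminated, dark and weakly illuminated frames. The first constraint pays for finding the period of the ripple among about $e^L$ candidates. The second pays for measuring its phase at the two ends of the exposure range.

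**Theorem 1.** *Let $\epsilon\to0$, with $\sigma\ge\sigma_0$ and $H\ge1$ varying arbitrarily.*

1. *If $\Lambda\to0$, then $\mathrm N^{\rm opt}\sim\mathrm N_{\rm PT}$.*
2. *If $\Lambda=O(1)$, then $\mathrm N^{\rm opt}\asymp\mathrm N_{\rm PT}$.*
3. *If $\Lambda\to\infty$, then $\mathrm N^{\rm opt}\sim\mathrm N_{\rm R}$, and $\mathrm N_{\rm R}=o(\mathrm N_{\rm PT})$.*

*In each case the upper bound is attained with levels chosen before any data are seen.*

The proof occupies Sections 3.2–3.4. We first solve the minimization in Definition 2.

**Lemma 5.** *If $JA\ge4D$, then $\mathrm N_{\rm R}=A$, attained at $(A/2,0,A/2)$. Otherwise put $y=\min\{2,\max\{JA/D,\,1+\sigma\sqrt J\}\}$. The minimum is attained at*

$$n_1=\frac{yD}J,\qquad n_3=(A-n_1)_+,\qquad n_2=\sigma^2\Big(\frac{yD}{y-1}-Jn_3\Big),$$

*and the numbers $\beta=1-1/y$, $i_1=(1-\beta)^2J$, $i_2=\beta^2/\sigma^2$ satisfy $\beta\le\frac12$, $i_1\le i_2$ and*

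$$\mathrm N_{\rm R}\,i_2-A(i_2-i_1)=D.\tag{7}$$

*Proof.* The first case is immediate. In the second the displayed triple is feasible, and $i_1\le i_2$ because $y\ge1+\sigma\sqrt J$. If $n_3>0$ then $\beta=\frac12$, and with this one computes $(n_1+n_3)i_1+n_2i_2=D$. If $i_1<i_2$ then $JA\ge yD$, so $n_1+n_3=A$. Thus (7) holds for this triple's total.

For any feasible triple, the inequality $(1/p+1/q)^{-1}\le(1-\beta)^2p+\beta^2q$ gives

$$D\le(n_1+n_3)i_1+n_2i_2\le(n_1+n_2+n_3)i_2-A(i_2-i_1).$$

This proves minimality. ∎

In both cases the minimizer has $n_3\le n_1$, $n_2\le\sigma\sqrt J\,n_1$ and $n_1+n_3=\max\{A,(1+\sigma\sqrt J)D/J\}$. Therefore

$$\mathrm N_{\rm R}\asymp\max\{A,D/J\},\quad\text{with asymptotic equality if }\sigma\to\infty.\tag{8}$$

The minimizer also satisfies

$$\frac{n_1+n_3}{Jn_1^2}+\Big(1-\frac{n_3}{n_1}\Big)^2\frac{\sigma^2}{n_2}\le\frac1D,\tag{9}$$

where the second term is zero if $n_3=n_1$. Indeed, for $n_3=0$ this is the second constraint. For $n_3>0$ we have $n_2=\sigma^2J(n_1-n_3)$, and the left side equals $2/(Jn_1)$.

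### 3.2 Optimality of photon transfer

Write $a=(1-\zeta)/(1+\zeta)=H/(H+2\sigma^2)$, so that $\mathrm N_{\rm PT}=2z^2/(a\epsilon)^2$. The upper bound is the calculation of [4], carried out in the present model.

**Proposition 1.** *With $v=H+\sigma^2$, we have $\mathrm N^{\rm opt}\le(1+1/v+o(1))\mathrm N_{\rm PT}$.*

*Proof.* Fix $\eta>0$ and let $N=(1+\eta)(1+1/v)\mathrm N_{\rm PT}$. Compute $G$ from $n_1=\lceil N/(1+\zeta)\rceil$ full-scale frames and $n_2=\lceil N\zeta/(1+\zeta)+\eta N\rceil$ dark frames. Take any sequence of pixels. By equivariance assume $g=1$ and $\mu=0$, and put $v'=H'+\sigma'^2\ge1$. Then

$$G-1=\frac{(\bar X-\hat X)-(\bar Y-\hat Y)}{\hat X-\hat Y}.$$

The denominator is $H'(1+O_P(\epsilon))$. Up to $O_P(v'/N)$, the numerator is a difference of two averages of independent centered terms of size $O_*(v')$. The third and fourth cumulants of $X$ both equal $H'$, so this difference has variance

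$$\frac{2v'^2+\sigma'^2}{n_1}+\frac{2\sigma'^4+\sigma'^2}{n_2}\asymp\frac{v'^2}N.$$

By Lyapunov's theorem $G-1$ is asymptotically normal. The displayed variance divided by $H'^2$ is largest at $(\sigma',H')=(\sigma,H)$. There it is at most $2(1+1/v)/(Na^2)=\epsilon^2/((1+\eta)z^2)$. So the procedure eventually succeeds with probability above $1-\delta$. Let $\eta\to0$. ∎

**Proposition 2.** *If $\Lambda\to0$, then $\mathrm N^{\rm opt}\ge(1-o(1))\mathrm N_{\rm PT}$. If $\Lambda=O(1)$, then $\mathrm N_{\rm PT}=O(\mathrm N^{\rm opt})$.*

*Proof.* Fix $R$. For $0\le u\le2R\epsilon$ consider the pixel with

$$g=e^u,\qquad\mu=0,\qquad H'=gH,\qquad\sigma'=gs,\qquad s^2=\sigma^2(1-6R\epsilon+au).$$

For small $\epsilon$ these pixels are admissible and have $\sigma'\ge\sigma_0/2$. The mean signal $m=rH$ does not depend on $u$. The largest ripple amplitude on the path is $\rho_1=\rho^{1-6R\epsilon}$. Put

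$$\Lambda_1=\rho_1\min\{H,1/\epsilon\}=(1+o(1))\Lambda^{1-6R\epsilon},\qquad\omega=\Lambda_1+\sqrt{\Lambda_1}.$$

Then $\omega\to0$ in the first case and $\omega=O(1)$ in the second.

At high exposure the ripple can have enormous Fisher information while being too faint to detect. We therefore smooth it away, by adding to $s^2$ the level-dependent amount

$$\tau=(2\pi^2)^{-1}\log_+(\rho_1m/\omega).$$

If $\tau>0$, then $\rho_1H>\omega$. This forces $\Lambda_1=\rho_1/\epsilon$ and $H>\rho_1^{-1/2}$, so $a\asymp1$. By Lemma 2, smoothing therefore moves the law of any frame by a Hellinger distance

$$O(\rho_1/\omega+\rho_1)\,\mathbf 1_{\tau>0}=O(a\epsilon\omega).\tag{10}$$

Let $\bar\rho$ and $v$ refer to the smoothed frame. We have $\bar\rho m\le\omega$, hence $\bar\rho v=O(\omega+1/\sigma)$. Also $v\ge(1-O(\epsilon))(m+\sigma^2)$. For $0\le m\le H$,

$$|a\sigma^2-m|\le a(m+\sigma^2),\qquad a\sigma^2+m\le3a(m+\sigma^2).$$

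By Corollary 1 the score along the smoothed path is thus

$$S_g+a\sigma^2S_{s^2}=\tfrac12c\,(\xi^2-1)+O_*\big(a(\omega+1/\sigma)\big),\qquad|c|\le(1+O(\epsilon))a.\tag{11}$$

Suppose $\Lambda\to0$. Then $\sigma\to\infty$, because $\Lambda\ge\rho$. By (11), every smoothed frame has information at most $(1+o(1))a^2/2$, and $\|S\|_4=O(a)$. With $n=\lfloor\kappa\mathrm N_{\rm PT}\rfloor$ frames, $\kappa<1$, the smoothed model satisfies the hypotheses of Lemma 4. By (5) and (10) its success probabilities differ from the true ones by $o(1)$. Taking $R$ from Lemma 4 shows that $n$ frames do not suffice.

Suppose instead $\Lambda=O(1)$, and take $R>2/(1-\delta)$. By (4), (10) and (11), true frame laws whose parameters differ by $2\epsilon$ are at distance $O(a\epsilon)$. For a valid procedure, Lemma 3 and (5) give $(1-\delta)/2=O(a\epsilon\sqrt n)$. ∎

### 3.3 The estimator $\mathscr G$

Assume now that $\Lambda\to\infty$. Then $L\to\infty$, $1/H=o(\rho)$ and $\sigma^2=o(H)$.

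For the construction we may assume $H\le1/\epsilon$. Otherwise use only levels below $1/(H\epsilon)$, which replaces $H$ by $1/\epsilon$. This leaves $\Lambda$ unchanged, and eventually $\mathrm N_{\rm R}=A$ both before and after, since $D\le z^2$ while $JA\to\infty$.

Fix $\eta\in(0,\frac14)$. Multiply the triple of Lemma 5 by $(1-\eta)^{-3}$, round up, and call the result $(n_1,n_2,n_3)$. Put

$$n=n_1+n_3,\qquad n_0=\lceil\sqrt n/\rho\rceil,\qquad w=\rho(n_0\rho^2)^{-1/4}.$$

Since $n\rho^2\to\infty$, we have $n_0=o(n)$, $n_0^{-1/2}=o(w)$ and $w=o(\rho)$.

**Definition 3.** The estimator $\mathscr G$ is computed as follows.

1. From $n_0$ dark and $n_0$ full-scale frames compute $G$ and $\tau=(\sigma^2/G^2-\hat Y)_+$.
2. Take $n_0+n_2$ fresh dark frames, and let $\bar Y$ be their mean.
3. Take $n_1$ frames at independent levels uniform on $[1-\eta,1]$, with signs $c_i=1$. Take $n_3$ frames at independent levels uniform on $[0,\eta]$, with signs $c_i=-1$. For these $n$ frames put $V_i=X_i-\bar Y+\sqrt\tau Z_i'$, where the $Z_i'$ are simulated standard normals.
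4. Maximize $F(\gamma)=\sum_i\ell(\gamma V_i)$ over the grid $\gamma=G(1+j/(LH))$, $j\in\mathbb Z$, $|j|\le\lceil wLH\rceil$.
5. Report the zero of $U(\gamma)=\sum_ic_i\ell'(\gamma V_i)$ nearest to that maximizer.

If a step is undefined, report $1$.

Step 4 finds the ripple and Step 5 measures its phase. The simulated noise raises the unknown read noise to approximately $\sigma$.

**Proposition 3.** *If $\Lambda\to\infty$, then $\mathrm N^{\rm opt}\le(1+o(1))\mathrm N_{\rm R}$.*

*Proof.* The procedure uses $((1-\eta)^{-3}+o(1))\mathrm N_{\rm R}$ frames, so it suffices to show that it is eventually valid. Take any sequence of pixels, and by equivariance assume $g=1$ and $\mu=0$. The calculation in Proposition 1 gives $G-1=O_P(n_0^{-1/2})$. Thus, with probability tending to one,

$$|G-1|\le w/2,\qquad|\hat Y-\sigma'^2|\le\sigma^2w,\qquad|\bar Y|\le\sigma w=o(1).$$

Condition on any such outcome of Steps 1 and 2. The estimates below are uniform over these outcomes. The $V_i$ are now independent, of the form $K_i+\tilde\sigma Z_i-\bar Y$ with $\tilde\sigma^2=\sigma^2+o(1)$.

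Write $\gamma=1+t/H$, and regard $F$ and $U$ as functions of $t$. On the grid, and also for bounded $t$, we have $\gamma=1+o(\rho)$ and hence $\gamma^2\tilde\sigma^2=\sigma^2+o(1)$. Modulo one,

$$\gamma V_i\equiv\gamma\tilde\sigma Z_i+tK_i/H-\gamma\bar Y.$$

Moreover $K_i/H=b_i+o_*(1)$, where $b_i=r_iH'/H$. The grid has $O(Le^L)$ points and contains one with $t=O(1/L)$.

*(1) Distant grid points.* Averaging over the uniform level gives

$$|\mathsf Ee^{2\pi iktK_i/H}|=\big|\mathsf E\exp\big(r_iH'(e^{2\pi ikt/H}-1)\big)\big|\le\frac1{\eta H|\sin(\pi kt/H)|}.$$

For $1\le k\le H/(2|t|)$ this is at most $1/(\eta|t|)$. For larger $k$ use the trivial bound $1\le2k|t|/H$, noting that $|t|/H=o(1)$. The Fourier series of $f$ now yields

$$\mathsf Ef(\gamma V_i)\le1+O(\rho^2)\big(1/|t|+o(1)\big).$$

For a sufficiently large fixed $T$, this is at most $1+\eta C$ whenever $|t|>T$. Since $e^F=\prod_if(\gamma V_i)$, Markov's inequality gives

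$$\mathsf P\big(F\ge(1-\eta)nC\big)\le e^{-(1-2\eta)nC}.$$

We have $nC\ge(1-\eta)^{-3}L$ and $(1-2\eta)(1-\eta)^{-3}>1$. By a union bound, with probability tending to one, $F<(1-\eta)nC$ at all grid points with $|t|>T$.

*(2) Nearby grid points.* On $|t|\le T$, both $F-\mathsf EF$ and its derivative have pointwise $L^2$ norm $O(\rho\sqrt n)$. Hence $\sup|F-\mathsf EF|=O_P(\rho\sqrt n)=o_P(n\rho^2)$ there. By (3),

$$\mathsf EF=\sum_i\mathsf E\ell(\sigma Z+tb_i)+o(n\rho^2).$$

In particular $F=nC+o_P(n\rho^2)$ at the grid point nearest zero. Pinsker's inequality and the first Fourier coefficient give

$$C-\mathsf E\ell(\sigma Z+x)\ge\tfrac12\|f-f(\cdot+x)\|_1^2\ge2\rho^2\sin^2\pi x.$$

Each $b_i$ is uniform on a subinterval of $[0,2]$ of length at least $\eta$. So for fixed $t_0>0$, the mean $\mathsf E\sin^2\pi tb_i$ is bounded away from zero on $t_0\le|t|\le T$. Together with (1), this shows that the maximizer in Step 4 has $t=o_P(1)$.

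*(3) The final zero.* We have $\partial_tU=\sum_ic_i(V_i/H)\ell''(\gamma V_i)$. For $t=o(1)$, equations (2) and (3) give

$$\mathsf E\big[(K_i/H)\ell''(\gamma V_i)\big]=-J\,\mathsf Eb_i+o(\rho^2).$$

The remaining part of $V_i/H$ contributes $O(\sigma^2\rho^2/H)=o(\rho^2)$, by Gaussian integration by parts and the remark after (3). The fluctuations are $O_P(\rho\sqrt n)$ uniformly on $|t|\le1$, as in (2). Thus, uniformly on any interval shrinking to $t=0$,

$$\partial_tU=-JB(1+o_P(1)),\qquad B=\sum_ic_i\mathsf Eb_i\ge(1-\eta)n_1.$$

At $t=0$ the summands $\ell'(\tilde\sigma Z_i-\bar Y)$ are $O(\rho)$ and have variance $J(1+o(1))$. Since $\ell'$ is odd, the mean value theorem and (3) show that their mean is $J\bar Y(1+o(1))$. Therefore

$$U|_{t=0}=(n_1-n_3)J\bar Y(1+o(1))+\sqrt{nJ}\,\mathcal Z,$$

where the conditional law of $\mathcal Z$ tends to $\mathcal N(0,1)$.

Consequently $U$ has a zero at $\hat t=(1+o_P(1))U|_{t=0}/(JB)=o_P(1)$. With probability tending to one, $U$ is strictly decreasing on any given shrinking interval. So this zero is the one selected in Step 5.

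Now remove the conditioning. The mean $\bar Y$ is centered normal with variance at most $\sigma^2/(n_0+n_2)$, and $\mathcal Z$ is asymptotically independent of it. By (9), $\hat t$ is asymptotically centered normal with variance at most

$$(1+o(1))(1-\eta)^{-2}(1-\eta)^3/D.$$

Hence $\mathscr G-1=\hat t/H$ has asymptotic variance at most $(1-\eta)\epsilon^2/z^2$, and the success probability eventually exceeds $1-\delta$. ∎

### 3.4 Optimality of $\mathscr G$

We continue to assume $\Lambda\to\infty$, with no restriction on $H\epsilon$. Call a frame *bright* if $rH>L^4/\rho$, and let $N_b$ be the number of bright frames a procedure takes. Put $u_j=2j\epsilon$ and $M=\lfloor e^L/L^5\rfloor$. Let $P_{j,\mu}$ be the law of the experiment for the pixel $(e^{u_j},\mu,\sigma,e^{u_j}H)$.

The next lemma shows that the first constraint of Definition 2 cannot be avoided.

**Lemma 6.** *Fix $\kappa<1$. For any procedure with $n=O(L/\rho^2)$ frames, and any $\mu$,*

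$$\frac1M\sum_{j=0}^MP_{j,\mu}(\text{success},\ N_b\le\kappa A)\to0.$$

*Proof.* Subtracting $\mu$ from the data, assume $\mu=0$. Let $u=u_j\le2\rho/L^5$, $g=e^u$ and $m=rH$. Let $p_u$ be the density of a frame. We replace it by a nearby density that depends on $u$ only through the ripple.

For a frame that is not bright, Corollary 1 gives $\|S_g^\circ\|_2=O(L^4)$. So $d(p_u,p_0)=O(\rho/L)$, and we replace $p_u$ by $p_0$.

For a bright frame, let $q_u$ be its density after $\sigma^2$ is increased by $\tau=\log(\rho m)/(2\pi^2)$. The new ripple amplitude is $1/m$. The score $S_g^\circ$ of $q_u$ is then $O_*(1)$, so $d(q_u,q_0)=O(u)$. With Lemma 2 and $\rho m>L^4$ this gives

$$d\big(p_u,\ q_0f(g\,\cdot)\big)=O(\tau/m+\rho m^{-1/4}+1/m+u)=O(\rho/L).$$

Since $g\ge1$, the characteristic function of $q_0$ has modulus at most $1/m$ at each frequency $2\pi kg$ with $k\ne0$. Hence

$$\int q_0(x)f(gx)\,dx=1+O(\rho/m)=1+O(\rho^2/L^4).$$

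We replace $p_u$ by the normalized version of $q_0f(g\,\cdot)$.

Let $\tilde P_j$ be the law of the experiment after these replacements. By (5), $\mathrm{TV}(P_{j,0},\tilde P_j)=O(L^{-1/2})$. Let $Q$ be the law obtained by using $q_0$ for bright frames and $p_0$ for the others. This law does not depend on $j$, and

$$\frac{d\tilde P_j}{dQ}\le(1+o(1))e^{T_j},\qquad T_j=\sum_{i\ \rm bright}\ell(gX_i).$$

Under $P_{j,0}$, whatever the past and the level, $gX_i$ has density $f$ modulo one. So $T_j-CN_b$ is the final value of a centered martingale, with variance $O(n\rho^2)=O(L)$. It exceeds $L^{2/3}$ with probability $o(1)$. Therefore, uniformly in $j$,

$$P_{j,0}(\text{success},\ N_b\le\kappa A)\le o(1)+2e^{\kappa L+L^{2/3}}Q(|\log\hat g-u_j|<\epsilon).$$

The events on the right are disjoint, and $e^{\kappa L+L^{2/3}}=o(M)$. Summing over $j$ gives the claim. ∎

**Proposition 4.** *If $\Lambda\to\infty$, then $\mathrm N^{\rm opt}\ge(1-o(1))\mathrm N_{\rm R}$.*

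*Proof.* Suppose that along a subsequence a valid procedure has $n=\lfloor\kappa\mathrm N_{\rm R}\rfloor$ frames, with $\kappa\in(0,1)$ fixed. Lemma 6 rules out $n\le\kappa'A$ for every fixed $\kappa'<1$. In particular $n>\kappa A$, so $\mathrm N_{\rm R}>A$ and $JA<4D$. By (8), $n\asymp(\rho H\epsilon)^{-2}$, and $n\to\infty$.

Take $R$ from Lemma 4. We will apply that lemma to a path

$$g=e^u,\qquad\mu=\beta H(u-u_j),\qquad\sigma'=\sigma,\qquad H'=gH,\qquad u_j\le u\le u_{j+R},$$

with $j+R\le M$. Since $\rho H\to\infty$, Corollary 1 gives the score

$$S=h\ell'+\beta HS_\mu+o_*(\rho H),\qquad0\le h\le(1+o(1))H.\tag{12}$$

Passing to a further subsequence, we are in one of three cases. In each of them $\|S\|_4=O(\rho H)$, as Lemma 4 requires. It remains to verify (6), whose right side is $(\kappa+o(1))H^2D$.

*(1) $\sigma\to\infty$.* By (8) and the first paragraph, we must have $\mathrm N_{\rm R}\sim D/J$. Take $\beta=0$ and $j=0$. Every frame then has information at most $(1+o(1))H^2J$, and (6) follows.

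In the other two cases $\sigma$ is bounded. Take $\beta,i_1,i_2$ from Lemma 5, and note that $i_2\ge i_1\ge J/4\asymp1$. Let $h_1\to\infty$ with $h_1=o(H)$.

If $rH\le h_1$, then (12) and $\|S_\mu\|_2\le g/\sigma$ bound the information by $(1+o(1))H^2i_2$. If $rH>h_1$, then $S=(h-\beta H)\ell'+o_*(H)$. Since $\beta\le\frac12$, the information is then at most $(1+o(1))H^2i_1$.

*(2) $\sigma$ bounded and $i_1=i_2$.* Take $j=0$ and $h_1=\sqrt H$. Then (7) gives $ni_2\le\kappa D$, and (6) follows.

*(3) $\sigma$ bounded and $i_1<i_2$.* Here $D<JA<4D$. Hence $n=O(L)$ and $H\asymp e^L/\sqrt L$, so we may take $h_1=L^4/\rho$.

Apply Lemma 6 with each of the offsets $\mu_l=2l\epsilon\beta H$, $0\le l\le R$. By averaging there is a $j\le M-R$ such that

$$P_{j+l,\mu_l}(\text{success},\ N_b\le\kappa A)=o(1)\qquad\text{for all }0\le l\le R.$$

Modify the procedure by taking a full-scale frame whenever its own choice would make $N_b>\kappa A$ impossible. Runs with $N_b>\kappa A$ are unaffected. So the success probability is still at least $1-\delta-o(1)$ at these $R+1$ points of the path. On every run of the modified procedure, (7) gives

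$$N_bi_1+(n-N_b)i_2\le\kappa\big(\mathrm N_{\rm R}i_2-A(i_2-i_1)\big)=\kappa D,$$

and (6) follows.

In all three cases Lemma 4 yields a contradiction. ∎

*Proof of Theorem 1.* Propositions 1 and 2 give parts 1 and 2, since $H+\sigma^2\ge1$ always and $\sigma\to\infty$ when $\Lambda\to0$. Propositions 3 and 4 give $\mathrm N^{\rm opt}\sim\mathrm N_{\rm R}$ in part 3. In that case (8) gives

$$\epsilon^2\mathrm N_{\rm R}\asymp Le^{-2L}+(\rho H)^{-2}\to0,$$

while $\epsilon^2\mathrm N_{\rm PT}\ge2z^2$. The levels used in Propositions 1 and 3 do not depend on the data. ∎

**Corollary 2.** *For all sufficiently small $\epsilon$, uniformly in $\sigma\ge\sigma_0$ and $H\ge1$,*

$$\mathrm N^{\rm opt}\asymp\min\left\{\frac1{\epsilon^2}\Big(1+\frac{\sigma^2}H\Big)^2,\ \ e^{4\pi^2\sigma^2}\Big(\log\Big(2+\frac\rho\epsilon\Big)+\frac1{H^2\epsilon^2}\Big)\right\}.$$

*For fixed $\sigma$,*

$$\mathrm N^{\rm opt}\sim\begin{cases}\log(1/\epsilon)/C,&H^2\epsilon^2\log(1/\epsilon)\to\infty,\\[1ex] z^2(\sigma+J^{-1/2})^2/(H\epsilon)^2,&H^2\epsilon^2\log(1/\epsilon)\to0\ \text{ and }\ H\to\infty.\end{cases}$$

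*Proof.* Every sequence of parameters has a subsequence on which $\Lambda$ is bounded or tends to infinity. If $\Lambda\to\infty$, the second entry of the minimum has the order of $\mathrm N_{\rm R}=o(\epsilon^{-2})$. If $\Lambda$ is bounded, that entry is at least a constant times both $(\Lambda\epsilon)^{-2}$ and $\sigma^4/(H\epsilon)^2$, so the minimum has the order of $\mathrm N_{\rm PT}$. Theorem 1 gives the first claim. The other two are Lemma 5 with $JA/D\to\infty$ and $JA/D\to0$. ∎

## 4 Conclusions

We have determined how many frames it takes to measure a pixel's conversion gain. At low illumination, $H\le\sigma^2$, the quantity $\Lambda$ is bounded. The $(1-\zeta)^{-2}$ growth found in [1] for particular estimators is therefore unavoidable for every procedure.

The transition $\Lambda\asymp1$ occurs at

$$\sigma^2=\frac{\log\min\{H,1/\epsilon\}}{2\pi^2}+O(1).$$

For $\epsilon=0.01$ and $H\ge100$, the equation $\Lambda=1$ gives $\sigma\approx0.48$ electrons. This is close to the value $0.5$ at which peak detection is reported to struggle [6]. The boundary is not a constant, however. At any fixed read noise, sufficient linear range and a sufficiently demanding precision make PT lose an unbounded factor. At $\sigma=0.3$, where $C\approx0.029$, each additional digit adds about $80$ frames to the leading term of the logarithmic law.

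The results are asymptotic. In the window $\Lambda\asymp1$, which includes fixed $\sigma$ and $H$, we have found the order of $\mathrm N^{\rm opt}$ but not its leading constant. The model assumes linearity over the exposures used, and it omits quantization. The lower bounds remain valid for quantized data, since rounding can only discard information. Extending the upper bounds to an unknown nonlinear transfer function is a natural next problem.

## Appendix: Proof of Lemma 1

*Step 1: the density near its mean.* We claim that for $j=0,1,2$ and $|t|\le1$,

$$\sqrt{2\pi v}\,p^{(j)}(h+t)=f^{(j)}(h+t)-\mathbf 1_{j=2}\,v^{-1}+O(v^{-(j+1)/2}+\rho v^{-1/4}).\tag{13}$$

Split the Fourier inversion integral into bands centered at $2\pi k$. This gives

$$p^{(j)}(h+t)=\sum_k\frac{\rho^{k^2}e^{-2\pi ik(h+t)}}{2\pi}\int_{-\pi}^\pi\big(-i(2\pi k+y)\big)^je^{-2\pi k\sigma^2y}\psi(y)\,dy,$$

where $\psi(y)=\exp\big(-iyt+h(e^{iy}-1-iy)-\sigma^2y^2/2\big)$. On $[-\pi,\pi]$,

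$$|\psi|\le e^{-vy^2/5},\qquad|\psi-e^{-vy^2/2}|\le(|y|+v|y|^3)e^{-vy^2/5}.$$

Hence the band $k=0$ contributes $\mathbf 1_{j=0}-\mathbf 1_{j=2}/v+O(v^{-(j+1)/2})$ to the left side of (13). For the other bands, fix $v_0=10\sigma_0^{-6}$ and distinguish two cases.

If $v\le v_0\sigma^8$, the other bands contribute at most $\sqrt v\int_{|y|>\pi}|y|^je^{-\sigma^2y^2/2}dy=O(v^{-2})$. Also $f^{(j)}-\mathbf 1_{j=0}=O(\rho)=O(v^{-2})$. So (13) holds.

If $v>v_0\sigma^8$, then

$$2\pi|k|\sigma^2|y|\le vy^2/10+10\pi^2k^2\sigma^4/v\le vy^2/10+\pi^2\sigma_0^2k^2.$$

For $k\neq0$, the $k$th integrand therefore differs from $(-2\pi ik)^je^{-vy^2/2}$ by

$$O(|k|^3)\,e^{\pi^2\sigma_0^2k^2}(\sigma^2|y|+v|y|^3)e^{-vy^2/10}.$$

We have $\sum_{k\ne0}|k|^3(\rho e^{\pi^2\sigma_0^2})^{k^2}=O(\rho)$ and $\sigma^2v^{-1/2}=O(v^{-1/4})$. Integrating and summing, these bands contribute $f^{(j)}(h+t)-\mathbf 1_{j=0}+O(\rho v^{-1/4})$. This proves (13).

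We also have $\sqrt v\,p(h)\asymp1$. For large $v$ this follows from (13), and for bounded $v$ from positivity and compactness. Dividing (13) by its case $j=t=0$ gives

$$\begin{aligned}
p(h+t)/p(h)&=1+O(v^{-1/2}+\rho),\\
p'(h+t)/p(h)&=f'(h+t)/f(h)+O(v^{-1}+\rho v^{-1/4}),\\
p''(h+t)/p(h)&=f''(h+t)/f(h)-v^{-1}+O(v^{-3/2}+\rho v^{-1/4}).
\end{aligned}\tag{14}$$

*Step 2: tilting.* Define the random variable $\theta$ by $X=he^\theta+\sigma^2\theta$. Put $\tilde h=he^\theta$, $\tilde v=\tilde h+\sigma^2$ and $\tilde p=p_{\tilde h,\sigma}$. Exponential tilting by $\theta$ turns $p$ into $\tilde p(\cdot-\sigma^2\theta)$, so

$$\frac{p(X+t)}{p(X)}=e^{-\theta t}\,\frac{\tilde p(\tilde h+t)}{\tilde p(\tilde h)}.\tag{15}$$

For $b>0$, Chernoff's bound gives

$$\mathsf P(\pm\theta\ge b)\le\exp\Big(-h\int_0^{\pm b}se^s\,ds-\frac{\sigma^2b^2}2\Big)\le\exp\Big(-cv\min\{b^2,1\}-\frac{\sigma_0^2b^2}4\Big),$$

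with an absolute constant $c>0$. Thus $\theta=O_*(v^{-1/2})$ and $e^{|\theta|}=O_*(1)$. It follows that $e^{-\theta t}$, $\tilde v/v$ and $v/\tilde v$ are all $1+O_*(v^{-1/2})$. Moreover $X-h=v\theta+O_*(1)$, so

$$\theta^2=\xi^2/v+O_*(v^{-3/2}).$$

Since $X-\tilde h=\sigma^2\theta$, replacing $\tilde h$ by $X$ in $f^{(j)}(\tilde h+t)/f(\tilde h)$, for $j=1,2$, costs

$$O_*(\rho\min\{1,\sigma^2v^{-1/2}\})=O_*(\rho v^{-1/4}+v^{-3/2}).$$

To see this, treat $v\ge\sigma^8$ and $v<\sigma^8$ separately.

Finally, differentiating (15) twice gives

$$\frac{p''(X+t)}{p(X)}=e^{-\theta t}\,\frac{(\tilde p''-2\theta\tilde p'+\theta^2\tilde p)(\tilde h+t)}{\tilde p(\tilde h)}.$$

Substituting (14) for $\tilde p$, together with the estimates above, proves the first assertion. The second follows in the same way from $p'(X)/p(X)=-\theta+\tilde p'(\tilde h)/\tilde p(\tilde h)$. ∎
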